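# A Short Proof for the Optimal First-Order Linear Attack on Remote State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note considers $\epsilon$-stealthy attacks of the form $\tilde z_k=T\tilde z_{k-1}+Sz_k$ on the innovations of a stable scalar Gaussian system. Liu, Ni, Xie and Johansson (2020) characterized the most damaging attack of this form by a stationarity condition in one variable. We give a short, self-contained proof of their theorem for $\epsilon>0$ and nonzero system parameters, restoring an additive constant missing from the printed value of the optimum. Once the objective is written as a single fraction and $|S|$ is held fixed, one monotonicity inequality replaces their chain of reductions. A brief concavity argument shows in addition that the stationarity condition has exactly one solution, so the optimal attack of this form is unique.

**Keywords:** cyber-physical systems security, remote state estimation, stealthy attacks.

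## 1. Introduction

Cyber-physical systems often rely on estimates computed from data sent over a network. An adversary who alters these data can degrade the estimates, but risks being detected. A defender therefore needs to know how much damage is compatible with a given level of stealthiness.

Bai et al. (2015, 2017a,b) measured stealthiness by the best false-alarm exponent of any detector, and related this exponent to the Kullback–Leibler (KL) divergence. Guo et al. (2016) introduced linear attacks on the current innovation, and Guo et al. (2018) studied them under a one-step KL constraint. Shang et al. (2022) re-examined the resulting optimization problems. Fang and Zhu (2020) treated related tradeoffs for injection attacks by spectral methods.

The closest work is Liu et al. (2020), where the attacker also reuses its previous output. Their main result, Theorem 22 in the arXiv version, identifies the optimal pair $(T,S)$ for a scalar system. Their argument first fixes $T$, which leaves $S$ in a set bounded by roots of a transcendental equation. It then selects a root, settles the signs of $S$ and $T$, and reparametrizes by $S$ (Lemmas 17, 19 and 21 and Remark 18). Finally it examines a derivative at two endpoints. Lemmas 17 and 19 and the endpoint signs are stated there without proof. The same authors returned to the problem in Liu et al. (2022). We have not been able to consult that article, so our comparisons concern the 2020 paper.

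We fix $|S|$ first. The constraint then becomes an explicit bound on $|T|$, and monotonicity of the objective finishes the reduction. For stable scalar systems with nonzero parameters and $\epsilon>0$, the contributions are as follows.

1. We reduce the problem to one variable by a single inequality, valid for both signs of the system parameter $A$.
2. We obtain the stationarity condition from a short identity whose signs can be read off. This completes the proof of the theorem of Liu et al. (2020), without using any of their lemmas.
3. We show that the condition is also sufficient and has only one solution.

The functions $J$, $f$ and $J_1$ below, and the idea of checking the sign of $J_1'$ at two ends of an interval, are due to Liu et al. (2020). The device used for item 3 is standard in concave–convex fractional programming; see Dinkelbach (1967).

*Notations:* We write $z_i^j$ for $(z_i,\dots,z_j)$ and $\mathbf 1\{\cdot\}$ for an indicator. Logarithms are natural.

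## 2. Problem Formulation

We use the scalar model of Liu et al. (2020).

### 2.1 System Model

Consider
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$
where $w_k\sim\mathcal N(0,Q)$, $v_k\sim\mathcal N(0,R)$ and the Gaussian initial state are mutually independent.

**Assumption 1.** $0<|A|<1$, $C\ne0$, $Q>0$ and $R>0$.

Among stable scalar systems with $R>0$, this excludes only degenerate cases. If $AC=0$, no attack affects the state prediction. If $Q=0$, the ratio $\eta$ defined below has denominator zero.

The sensor runs a Kalman filter in steady state, with prediction error variance $P>0$:
$$z_k=y_k-C\hat x_{k|k-1},\qquad \hat x_{k+1|k}=A(\hat x_{k|k-1}+Kz_k).$$
Here $\sigma_z^2=C^2P+R$ and $K=PC/\sigma_z^2\neq0$. We use two standard properties of this filter (Anderson and Moore, 1979). The innovations $z_k$ are i.i.d. $\mathcal N(0,\sigma_z^2)$, and the error $x_k-\hat x_{k|k-1}\sim\mathcal N(0,P)$ is independent of $z_0^{k-1}$.

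### 2.2 Attack Model

The attacker chooses real numbers $T,S$ and replaces the innovations by
$$\tilde z_0=0,\qquad \tilde z_k=T\tilde z_{k-1}+Sz_k\quad(k\ge1).\tag{1}$$
The remote estimator starts from $\hat{\tilde x}_{0|-1}=\hat x_{0|-1}$ and computes $\hat{\tilde x}_{k+1|k}=A(\hat{\tilde x}_{k|k-1}+K\tilde z_k)$.

### 2.3 Stealthiness Metric

A detector is a sequence of possibly randomized tests $\varphi_k:\mathbb R^k\to[0,1]$, each giving the probability of an alarm. Its false-alarm, detection and miss probabilities are
$$p_k^F=E\varphi_k(z_1^k),\qquad p_k^D=E\varphi_k(\tilde z_1^k),\qquad p_k^M=1-p_k^D.$$

**Definition 2** (Bai et al., 2017a). Fix $\delta\in(0,1)$. An attack is *strictly stealthy* if $p_k^F\ge p_k^D$ for every detector and every $k$. It is *$\epsilon$-stealthy* if every detector with $0<p_k^M<\delta$ for all $k$ satisfies
$$\limsup_{k\to\infty}-\tfrac1k\log p_k^F\le\epsilon .$$

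### 2.4 Performance Degradation Metric

With $\tilde P_n=E[(x_n-\hat{\tilde x}_{n|n-1})^2]$, the degradation ratio is
$$\eta=\frac1P\limsup_{k\to\infty}\frac1k\sum_{n=1}^k\tilde P_n .$$

### 2.5 Problems of Interest

The task is to maximize $\eta$ over the attacks (1) that are

1. strictly stealthy, or
2. $\epsilon$-stealthy for a given $\epsilon>0$.

## 3. Preliminary Results

This section expresses the constraint and the objective in terms of $T$ and $S$. Put
$$V=\frac{S^2}{1-T^2},\qquad g(S)=1+2\epsilon+\log S^2,\qquad c=\frac{A^2K^2\sigma_z^2}{(1-A^2)P}>0.$$
For $|T|<1$, (1) gives $E[\tilde z_k^2]=(1-T^{2k})V\sigma_z^2\to V\sigma_z^2$.

**Lemma 3.** *The attack (1) is $\epsilon$-stealthy if and only if $S\ne0$, $|T|<1$ and $V\le g(S)$.*

This is the KL-rate criterion of Bai et al. (2017a) for the attack (1), whose KL rate is $\frac12(V-1-\log S^2)$. For completeness, the Appendix derives it directly from Definition 2.

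**Lemma 4.** *If $|T|<1$, then $\eta=1+cJ(T,S)$, where*
$$J(T,S)=1+\frac{V(1+AT)-2S}{1-AT}.\tag{2}$$

**Proof.** Let $u_k=z_k-\tilde z_k$. Subtracting the two filters gives
$$\tilde e_k:=\hat x_{k|k-1}-\hat{\tilde x}_{k|k-1}=AK\sum_{i=0}^{k-1}A^iu_{k-1-i}.\tag{3}$$
This is independent of $x_k-\hat x_{k|k-1}$, so $\tilde P_k=P+E[\tilde e_k^2]$.

For $k,h\ge1$, we have $E[\tilde z_kz_k]=S\sigma_z^2$, and $u_{k+h}$ equals $-T^h\tilde z_k$ plus a linear combination of $z_{k+1}^{k+h}$. Hence $E[u_{k+h}u_k]\to r_h\sigma_z^2$ as $k\to\infty$, where
$$r_0=1-2S+V,\qquad r_h=T^h(V-S)\quad(h\ge1).$$
The $u_k$ have bounded variances and $|A|<1$, so dominated convergence gives
$$E[\tilde e_k^2]\to A^2K^2\sigma_z^2\sum_{i,j\ge0}A^{i+j}r_{|i-j|}=cP\left(1-2S+V+\frac{2AT(V-S)}{1-AT}\right).$$
The expression in parentheses equals (2), and the Cesàro means have the same limit. ∎

The expression in parentheses is also the objective $J$ of Liu et al. (2020, Theorem 16), written in terms of $V$.

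## 4. Main Results

### 4.1 Strictly Stealthy Attack

We first recover Theorem 11 of Liu et al. (2020).

**Proposition 5.** *Under Assumption 1, the optimal strictly stealthy attack of the form (1) is $(T,S)=(0,-1)$, and $\eta=1+4c$.*

**Proof.** Applying Definition 2 to $\varphi_k$ and $1-\varphi_k$ shows that strict stealthiness means that $\tilde z_1^k$ and $z_1^k$ have the same law for all $k$. Since $E[\tilde z_1^2]=S^2\sigma_z^2$ and $E[\tilde z_1\tilde z_2]=TS^2\sigma_z^2$, this holds exactly for $(T,S)=(0,\pm1)$. Finally, $J(0,S)=(1-S)^2$. ∎

### 4.2 $\epsilon$-stealthy Attack

Let $\epsilon>0$ and $a=|A|$. On $S<0$, the function $g(S)-S^2$ is strictly concave, tends to $-\infty$ at both ends, and is positive at $-1$ and at $-e^{-\epsilon}$. Therefore
$$I:=\{S<0:S^2\le g(S)\}=[-S_{\max},-S_{\min}],\qquad 0<S_{\min}<e^{-\epsilon}<1<S_{\max}.$$
On $I$, define
$$f(S)=\sqrt{1-\frac{S^2}{g(S)}},\qquad J_1(S)=1+\frac{g(S)\,(1+af(S))-2S}{1-af(S)}.\tag{4}$$
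Both functions are continuous on $I$ and smooth in its interior. Also $0\le f<1$, and $f$ vanishes only at the endpoints. For $A>0$, these are the functions $f$ and $J_1$ of Liu et al. (2020).

**Theorem 6.** *Suppose that Assumption 1 holds and $\epsilon>0$.*

*(i) An optimal $\epsilon$-stealthy attack of the form (1) exists. Every optimal pair $(T_{opt},S_{opt})$ satisfies*
$$-S_{\max}<S_{opt}<-e^{-\epsilon},\qquad J_1'(S_{opt})=0,$$
$$T_{opt}=\operatorname{sgn}(A)\sqrt{1-\frac{S_{opt}^2}{2\epsilon+1+\log S_{opt}^2}}.$$
*With $J_{opt}=J(T_{opt},S_{opt})=J_1(S_{opt})$, the optimal ratio is*
$$\eta_{opt}=1+\frac{J_{opt}A^2K^2\sigma_z^2}{(1-A^2)P}.\tag{5}$$

*(ii) The derivative $J_1'$ has exactly one zero in the interior of $I$. In particular, the optimal pair is unique.*

**Proof.** (i) By Lemma 3, an $\epsilon$-stealthy pair has $V\le g(S)$. Solving this for $T$ gives $-|S|\in I$ and $|T|\le f(-|S|)$. In (2), first replace $-S$ by $|S|$. The resulting fraction has a positive numerator and is strictly increasing in $V$ and in $AT\in(-1,1)$. Hence
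$$J(T,S)\le1+\frac{V(1+AT)+2|S|}{1-AT}\le J_1(-|S|),\tag{6}$$
and equality throughout forces $S<0$ and $AT=af(S)$.

Conversely, for $S\in I$ the pair $(\operatorname{sgn}(A)f(S),S)$ has $V=g(S)$, so it is $\epsilon$-stealthy and attains equality. By Lemma 4, the optimal attacks are exactly these pairs with $S$ maximizing $J_1$, and (5) holds. A maximizer exists because $I$ is compact.

To locate it, write $F=J_1-1>0$. Differentiating $f^2=1-S^2/g$ and $(1-af)F=g(1+af)-2S$ gives
$$f'=\frac{|S|(g-1)}{g^2f},\qquad (1-af)J_1'=a(g+F)f'-\frac{2(1+af)}{|S|}-2.\tag{7}$$

- On $[-e^{-\epsilon},-S_{\min})$ we have $g\le1$. Thus $f'\le0$ and $J_1'<0$.
- As $S\downarrow-S_{\max}$, we have $f\to0$ and $g\to S_{\max}^2>1$. Thus $f'\to+\infty$ and $J_1'\to+\infty$.

Every maximizer therefore lies in $(-S_{\max},-e^{-\epsilon})$, and $J_1'$ vanishes there.

(ii) The function $gf=\sqrt{g\,(g-S^2)}$ is concave on $I$, being the geometric mean of two nonnegative concave functions. So is $f=\sqrt{1-S^2/g}$, because $S^2/g=\max_t(2tS-t^2g)$ is a maximum of convex functions.

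Suppose that $J_1'(S_0)=0$, and put $\lambda=F(S_0)>0$. Since $g$ is strictly concave, so is
$$(1-af)(F-\lambda)=g+a\,gf+a\lambda f-2S-\lambda .$$
This function and its derivative vanish at $S_0$, so it is negative elsewhere on $I$. Thus any zero of $J_1'$ is the strict global maximizer of $J_1$, and there can be only one. ∎

**Remark 7.** Part (i) is the theorem of Liu et al. (2020), who write it for $A>0$ and print (5) without the leading $1$. That term comes from the summand $P$ in $\tilde P_k=P+E[\tilde e_k^2]$. It is present in their result on strictly stealthy attacks and is consistent with their simulation. Part (ii) is needed only for the additional conclusion that any solution of the stationarity equation is optimal.

The comparison with the memoryless attacks of Guo et al. (2018) follows at once.

**Corollary 8.** *Suppose that Assumption 1 holds and $\epsilon>0$. Consider attacks $\tilde z_k=S_kz_k+b_k$, where the $S_k$ are deterministic and the $b_k$ are zero-mean Gaussian variables, independent of one another and of the system. If the KL divergence satisfies $D(\tilde z_k\|z_k)\le\epsilon$ at every step, then*
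$$\eta\le1+c(1+S_{\max})^2<\eta_{opt}.$$

**Proof.** Write $E[\tilde z_k^2]=\rho_k\sigma_z^2$. The constraint reads $\rho_k-1-\log\rho_k\le2\epsilon$, which implies $\sqrt{\rho_k}\le S_{\max}$. The $u_k$ in (3) are then independent and centered, with standard deviation at most $(1+S_{\max})\sigma_z$. This gives the first inequality. The second holds because $(1+S_{\max})^2=J_1(-S_{\max})$, and $-S_{\max}$ is not a maximizer of $J_1$. ∎

## 5. Numerical Example

Take the parameters of Liu et al. (2020), namely $A=0.4$, $C=1$, $Q=0.2$ and $R=0.5$, and let $\epsilon=1$. Then $c\approx0.0591$ and $S_{\max}\approx2.123$.

Evaluating (7) gives $J_1'(-1.70)>0>J_1'(-1.69)$. By Theorem 6(ii), this sign change locates the global optimum:
$$(T_{opt},S_{opt})\approx(0.54,-1.70),\qquad \eta_{opt}\approx1.69.$$
The memoryless bound of Corollary 8 is about $1.58$. The corresponding Monte Carlo values in Liu et al. (2020) are about $1.68$ and $1.57$.

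## 6. Conclusion

For a stable scalar system with nonzero parameters and $\epsilon>0$, the characterization of the optimal first-order $\epsilon$-stealthy attack follows from the inequality (6) and the signs in (7). Concavity shows further that the stationarity equation determines this attack uniquely. Vector systems and attacks with longer memory are not treated here.

## Appendix

*Proof of Lemma 3.* This is the usual Chernoff–Stein argument (Cover and Thomas, 2006).

If $S=0$, then $\tilde z_1^k=0$. The test $\varphi_k(\xi)=(1-\delta/2)\mathbf 1\{\xi=0\}$ has $p_k^M=\delta/2$ and $p_k^F=0$, so the attack is not $\epsilon$-stealthy.

Let $S\ne0$, and let $\ell_k$ be the log-likelihood ratio of the law of $\tilde z_1^k$ to that of $z_1^k$. The map $z_1^k\mapsto\tilde z_1^k$ is triangular with determinant $S^k$, so
$$L_k:=\frac{\ell_k(\tilde z_1^k)}k=\frac1{2k\sigma_z^2}\sum_{n=1}^k(\tilde z_n^2-z_n^2)-\frac12\log S^2 .$$
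The average of the $z_n^2$ tends to $\sigma_z^2$ by the law of large numbers.

- If $|T|<1$, Gaussianity gives $\operatorname{Cov}(\tilde z_n^2,\tilde z_{n+h}^2)=2(E[\tilde z_n\tilde z_{n+h}])^2\le2V^2\sigma_z^4T^{2h}$. By Chebyshev's inequality, $L_k\to d:=\frac12(V-1-\log S^2)$ in probability.
- If $|T|\ge1$, the Gaussian variable $\tilde z_n$ has variance at least $nS^2\sigma_z^2$, so $\Pr(\tilde z_n^2\le b)\to0$ for every $b$. By Markov's inequality, with probability tending to one, at least half of $\tilde z_1^2,\dots,\tilde z_k^2$ exceed $b$. Hence $L_k\to d:=\infty$ in probability.

It remains to show that the attack is $\epsilon$-stealthy exactly when $d\le\epsilon$.

If $d\le\epsilon$, take any $\gamma>\epsilon$. Every detector with $p_k^M<\delta$ satisfies
$$p_k^F=E[\varphi_k(\tilde z_1^k)e^{-kL_k}]\ge e^{-k\gamma}\big(1-\delta-\Pr(L_k>\gamma)\big).$$
Since $\Pr(L_k>\gamma)\to0$, its false-alarm exponent is at most $\gamma$. Now let $\gamma\downarrow\epsilon$.

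If $d>\epsilon$, choose $\gamma\in(\epsilon,d)$ and $\varphi_k=(1-\delta/2)\mathbf 1\{\ell_k>k\gamma\}$. Then $p_k^F\le e^{-k\gamma}$ and $\delta/2\le p_k^M\to\delta/2$. For the finitely many $k$ with $p_k^M\ge\delta$, replace $\varphi_k$ by the constant $1-\delta/2$. The resulting detector shows that the attack is not $\epsilon$-stealthy. ∎

## References

Anderson, B.D.O. and Moore, J.B. (1979). *Optimal Filtering*. Prentice-Hall.

Bai, C.Z., Pasqualetti, F., and Gupta, V. (2015). Security in stochastic control systems: Fundamental limitations and performance bounds. In *American Control Conference*, 195–200.

Bai, C.Z., Gupta, V., and Pasqualetti, F. (2017a). On Kalman filtering with compromised sensors: Attack stealthiness and performance bounds. *IEEE Transactions on Automatic Control*, 62(12), 6641–6648.

Bai, C.Z., Pasqualetti, F., and Gupta, V. (2017b). Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs. *Automatica*, 82, 251–260.

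Cover, T.M. and Thomas, J.A. (2006). *Elements of Information Theory*, 2nd edition. Wiley.

Dinkelbach, W. (1967). On nonlinear fractional programming. *Management Science*, 13(7), 492–498.

Fang, S. and Zhu, Q. (2020). Fundamental stealthiness-distortion tradeoffs in dynamical systems under injection attacks: A power spectral analysis. arXiv:2012.02009.

Guo, Z., Shi, D., Johansson, K.H., and Shi, L. (2016). Optimal linear cyber-attack on remote state estimation. *IEEE Transactions on Control of Network Systems*, 4(1), 4–13.

Guo, Z., Shi, D., Johansson, K.H., and Shi, L. (2018). Worst-case stealthy innovation-based linear attack on remote state estimation. *Automatica*, 89, 117–124.

Liu, H., Ni, Y., Xie, L., and Johansson, K.H. (2020). An optimal linear attack strategy on remote state estimation. arXiv:2006.04657.

Liu, H., Ni, Y., Xie, L., and Johansson, K.H. (2022). How vulnerable is innovation-based remote state estimation: Fundamental limits under linear attacks. *Automatica*, 136.

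Shang, J., Yu, H., and Chen, T. (2022). Worst-case stealthy innovation-based linear attacks on remote state estimation under Kullback–Leibler divergence. *IEEE Transactions on Automatic Control*, 67(11), 6082–6089.
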